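# Nested Two-Level Sensing Matrices That Asymptotically Attain the Welch Bound Down to the Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The coherence of an $n\times p$ sensing matrix is at least the Welch bound, and real matrices can approach this bound only when $p$ is at most about $n^2/2$. We prove that matrices with entries $\pm1$ attain it asymptotically whenever $(1+c)n\le p=o(n^2)$ for a fixed $c>0$, with no arithmetic condition on $n$ or $p$. We also prove that optimal matrices can be nested. For $p=2^{4l+3}$, the rows of one Hadamard matrix with a fast transform can be ordered so that the first $n$ rows asymptotically attain the bound, simultaneously for all $n$ with $\min(n,p-n)\gg\sqrt p\log p$. The same holds for the Walsh-Hadamard matrix of order $p=2^{8l+5}$ when $\min(n,p-n)\gg p^{3/4}\log p$. The main tool shows that, for a quadratic character transform, any finite system of sup-norm bounds compatible with the second moments can be approximately achieved. The results are asymptotic and the constants are very large.

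**Keywords:** coding theory, coherence, compressed sensing, design of experiments, Hadamard matrix, supersaturated design

## 1. Introduction

A two-level supersaturated design is an $n\times p$ matrix of signs with $n<p$. Its quality can be judged by the average or by the largest correlation between columns. Jones and Majumdar (2014) showed that any $n$ rows of a Hadamard matrix of order $p$ are optimal for the average criterion $UE(s^2)$. The minimax criterion of Booth and Cox (1962), known in compressed sensing as *coherence*, depends strongly on which rows are taken.

Qi, He, Hung and Chien (2024) proposed to choose rows of a Walsh-Hadamard matrix by back-elimination. Their designs exist for every $n$ and are nested, so an experimenter can add measurements without discarding earlier ones. Their work raises two questions. How small can the coherence of a two-level design be when $n$ is arbitrary? How much is lost by requiring the designs to be nested?

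We show that in nearly the whole range where the Welch bound could be the answer, it is the answer, and that nesting costs nothing to first order. Here and below, $a\gg b$ means $a/b\to\infty$.

1. For $p=2^{4l+3}$, the rows of a quaternary analogue of the Walsh-Hadamard matrix have one ordering whose first $n$ rows asymptotically attain the Welch bound whenever $\min(n,p-n)\gg\sqrt p\log p$. The logarithm is unnecessary when $\sqrt{2p}$ divides $n$.
2. For $p=2^{8l+5}$, the Walsh-Hadamard matrix has such an ordering for $\min(n,p-n)\gg p^{3/4}\log p$.
3. For arbitrary sizes with $(1+c)n\le p=o(n^2)$, the least coherence of an $n\times p$ sign matrix is asymptotic to the Welch bound.

The exponent $1/2$ in the first result and the exponent $2$ in the third are best possible. The designs in the first two results are exactly $UE(s^2)$-optimal as well as asymptotically minimax. Read backwards, each ordering is an asymptotically optimal back-elimination sequence in the stated range.

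## 2. Compressed Sensing

In compressed sensing one observes $y=Ax$, where $A$ is an $n\times p$ matrix and $x$ has at most $s$ nonzero entries. If $a_1,\dots,a_p$ are the columns of $A$, its coherence is
$$\mu(A)=\max_{i\ne j}\frac{|a_i^\top a_j|}{\|a_i\|_2\|a_j\|_2}.$$
Basis pursuit recovers every such $x$ when $\mu(A)<1/(2s-1)$. Welch (1974) proved that
$$\mu(A)\ge\mu_W(n,p)=\sqrt{\frac{p-n}{n(p-1)}}.$$
For real matrices with $p>n(n+1)/2$, Levenshtein (1982) proved that
$$\mu(A)^2\ge\frac{3p-n^2-2n}{(n+2)(p-n)}.\tag{1}$$
Thus $\mu(A)/\mu_W$ stays bounded away from $1$ as $n\to\infty$ if $p\ge(1/2+c)n^2$.

Real matrices attaining or approaching $\mu_W$ are known at special sizes. Examples are Steiner equiangular tight frames (Fickus et al., 2012), and Kerdock codes, which give about $n^2/2$ columns when $n$ is a power of four (Calderbank et al., 1997). Thill and Hassibi (2015) select Hadamard rows using multiplicative subgroups. Bryant and Ó Catháin (2015) treat all large dimensions at a fixed aspect ratio, within a constant factor of the bound. The closest sharp result is Schmidt's (2019) proof of the Patterson-Wiedemann and Dobbertin conjectures. It yields $p/2$ rows of a Walsh-Hadamard matrix with coherence $(1+o(1))\mu_W$.

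We use several earlier ideas. The quaternary matrix comes from the Galois ring description of Kerdock codes (Hammons et al., 1994) and from Turyn's (1970) passage from complex to real Hadamard matrices. Quaternary codes were used for factorial designs by Xu and Wong (2007). Our blocks of quaternary rows are the cosets used for difference sets by Yamamoto and Yamada (1988), and our partial Fourier transforms follow McFarland (1973). Completing an almost extremal construction by Spencer's (1985) theorem follows Schmidt (2019). The recent construction of ultraflat Littlewood polynomials (OpenAI, 2026) solves a related flatness problem on the circle, one length at a time. To our knowledge, the transfer theorem below and the three results above are new.

## 3. The Proposed Method

We first group the rows into blocks on which every inner product of columns is a translate of one fixed quadratic character. We then order the blocks.

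### 3.1 Hadamard Matrices and a Quadratic Character

Let $V_k=\mathbb F_2^k\times\mathbb F_2^k$, with quadratic form $q(x,y)=x\cdot y$. For a function $f$ on $V_k$, put
$$(Uf)(z)=2^{-k}\sum_{w\in V_k}f(w)(-1)^{q(w+z)}.$$
The operator $U$ fixes constants and preserves averages. On a product $V_k\times V_{k'}$ it is the tensor product of the two operators. Throughout, $Q=2^{2l+1}$ and $W=V_l\times\mathbb F_2$, so that $|W|=Q$.

**Definition 1** *Let $H$ be a Hadamard matrix of order $p=hQ$, where $Q$ divides $h$. A quadratic block structure is a partition of the rows into a set $E$ of size $h$ and equally large blocks $B_{w,c}$, $(w,c)\in W$, with two properties.*

*(i) For any two distinct columns there are $\kappa\in\mathbb R$, $\theta\in\{0,\sqrt h\}$, $z\in V_l$ and $\chi:\mathbb F_2\to\{\pm1\}$ such that their inner product over each $B_{w,c}$ is*
$$\kappa+\theta\chi(c)(-1)^{q(w+z)}.$$

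*(ii) Up to sign, the entrywise products of two columns have at most $h$ different restrictions to $E$.*

Let $\mathcal R$ be the Galois ring of characteristic four with residue field $\mathbb F_Q$, and let $\mathrm{Tr}:\mathcal R\to\mathbb Z_4$ be its trace. Define a sign matrix $K_p$ of order $p=2Q^2$ by
$$K_p\big((x,a),(u,b)\big)=\operatorname{Re}\big((1+i)\,i^{\mathrm{Tr}(xu)+a+b}\big),\qquad x,u\in\mathcal R,\quad a,b\in\{0,1\}.$$
This is a real form of the Fourier matrix of $\mathbb Z_4^{2l+1}$. It can therefore be applied to a vector in $O(p\log p)$ operations.

**Lemma 2** *(a) For $p=2^{4l+3}$, the matrix $K_p$ is Hadamard and has a quadratic block structure with $h=\sqrt{2p}$.*

*(b) For $p=2^{8l+5}$, the Walsh-Hadamard matrix has a quadratic block structure with $h=2^{1/4}p^{3/4}$.*

### 3.2 Row-Ordering Algorithm

For $T\subseteq W$, define
$$\Delta(T)=\max_{z,\chi}\Big|\sum_{(w,c)\in W}\Big(1_T(w,c)-\frac{|T|}{Q}\Big)\chi(c)(-1)^{q(w+z)}\Big|,$$
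where $z$ and $\chi$ range as in Definition 1. Theorem 6 below orders $W$ so that $\Delta$ is small on every initial segment. The remaining orderings use a consequence of Spencer's theorem.

**Lemma 3** *Vectors $v_1,\dots,v_t\in[-1,1]^N$, with $t\le N$, can be ordered so that for every $j\le t$,*
$$\Big\|\sum_{i\le j}v_i-\frac jt\sum_{i\le t}v_i\Big\|_\infty=O\Big(\sqrt{t\log(2N/t)}\Big).$$
*In particular, the left side is $O\big((tN)^{1/4}\big)$.*

We apply the lemma to rows by representing each row by the products of its pairs of entries.

> **Algorithm 1. Row Ordering**
>
> **Input** $\varepsilon>0$ and a Hadamard matrix with a quadratic block structure
>
> 1. Order $W$ by Theorem 6.
> 2. Order $E$ by Lemma 3.
> 3. Form the $j$th group from the $j$th block and the next $h/Q$ rows of $E$.
> 4. Order the $h$ rows of each group by Lemma 3.
>
> **Output** the groups in order

For fixed $\varepsilon$, the ordering of $W$ is built by repeating one finite table that does not depend on $p$. The signs needed for Lemma 3 can be found deterministically (Levy et al., 2017). Hence the algorithm runs in time polynomial in $p$ for each fixed $\varepsilon$.

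## 4. Theoretical Analysis

The proofs are in Appendix A. Since $U$ is orthogonal, a family of functions and the family of their transforms have the same second moments. Our main tool says that this is the only obstruction to making all the transforms uniformly small.

**Theorem 4** *Let $(\Omega,\pi)$ be a finite probability space with $\pi>0$, and let $f_1,\dots,f_d$ be real functions on $\Omega$ with mean zero. Let $Y$ be a finitely supported random vector with $\mathbb EY_iY_j=\mathbb Ef_if_j$ for all $i,j$. For every $\delta>0$ and all large $r$, there is a labeling $\ell:V_r\to\Omega$ such that each label $\omega$ has frequency within $\delta$ of $\pi(\omega)$, and*
$$\|U(f_i\circ\ell)\|_\infty\le\|Y_i\|_\infty+\delta\qquad(1\le i\le d).$$

The normalized inner products along a random ordering have approximately the covariance of a Brownian bridge. We replace the bridge by a process that has the same covariance and a deterministic absolute value. It is a discrete relative of the two-valued martingale discussed by Émery (1989).

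**Lemma 5** *Let $a,b\in\mathbb R$, $\sigma^2\ge4|ab|$ and $\alpha_j=j/J$. There is a finitely supported process $B_0,\dots,B_J$ with mean zero such that $\mathbb EB_iB_j=\sigma^2\alpha_i(1-\alpha_j)$ for $i\le j$, and*
$$|m(\alpha_j)+B_j|=R(\alpha_j),$$
*where $m(\alpha)=(1-\alpha)a+\alpha b$ and $R(\alpha)^2=m(\alpha)^2+\sigma^2\alpha(1-\alpha)$.*

Theorem 4 handles only a bounded range of densities. The proof of the next theorem makes one such range end in a product set from which the same construction can start again. Errors therefore do not accumulate across scales.

**Theorem 6** *For every $\varepsilon>0$ there is a constant $C$ such that, for every $l$, the set $W$ has an ordering whose initial segments $T$ all satisfy*
$$\Delta(T)\le(1+\varepsilon)\sqrt{|T|(1-|T|/Q)}+C.$$

We can now state the result on nested designs.

**Theorem 7** *For every $\varepsilon>0$ there is a constant $C$ with the following property. Let $H$ have a quadratic block structure, and let $H_{n,p}$ consist of its first $n$ rows in the order given by Algorithm 1. Then, for all $1\le n<p$,*
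$$n\,\mu(H_{n,p})\le(1+\varepsilon)\sqrt{\frac{n(p-n)}p}+C\sqrt{h\log p}.$$
*If $h$ divides $n$, the last term can be replaced by $C\sqrt h$.*

**Corollary 8** *Let $\omega(p)\to\infty$. There are row orderings for which $\mu(H_{n,p})/\mu_W(n,p)\to1$ uniformly in the following ranges.*

*(a) For $H=K_p$ with $p=2^{4l+3}$: all $n$ with $\min(n,p-n)\ge\omega(p)\sqrt p\log p$, and all multiples $n$ of $\sqrt{2p}$ with $\min(n,p-n)\ge\omega(p)\sqrt p$.*

*(b) For the Walsh-Hadamard matrix with $p=2^{8l+5}$: all $n$ with $\min(n,p-n)\ge\omega(p)p^{3/4}\log p$.*

If nesting and orthogonality of the rows are not required, the logarithm and the restriction on $p$ disappear.

**Theorem 9** *Fix $c>0$. Let $n\to\infty$ with $(1+c)n\le p=o(n^2)$. Then there are $n\times p$ matrices with entries $\pm1$ and coherence $(1+o(1))\mu_W(n,p)$.*

In this range, Theorem 9 determines to first order both the minimax value for two-level supersaturated designs and the least coherence of $p$ lines in $\mathbb R^n$. For $n\ll p\ll n^2$, the columns and their negatives form a binary code of length $n$, size $2p$ and minimum distance
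$$n/2-(1/2+o(1))\sqrt n.$$
So the distance of a Kerdock code can be matched asymptotically at every large length, with any number of words that is $o(n^2)$.

## 5. Comparison with Existing Methods

Table 1 lists guarantees for sign matrices. The row for Spencer's theorem follows from Lemma 3 and repeated halving.

| Method | Sizes | Bound on $\mu/\mu_W$ | Nested |
|---|---|---|---|
| Random Walsh rows | $n\le p/2$ | $O(\sqrt{\log p})$ | yes |
| Spencer's theorem, Walsh rows | $n\le p/2$ | $O(\sqrt{\log(p/n)})$ | yes |
| Kerdock codes | $n=4^j$, $n\ll p\le n^2/2$ | $1+o(1)$ | no |
| Schmidt (2019) | $p=2^m$, $n=p/2$ | $1+o(1)$ | no |
| Corollary 8(a) | $p=2^{4l+3}$, $\min(n,p-n)\gg\sqrt p\log p$ | $1+o(1)$ | yes |
| Theorem 9 | $(1+c)n\le p=o(n^2)$ | $1+o(1)$ | no |

Table 1: Coherence guarantees relative to the Welch bound

For back-elimination, Corollary 10 of Qi et al. (2024) gives
$$\mu\le\frac{p-n}{3n}+\frac{1+\log_2p}{n},$$
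which does not tend to zero at a fixed sampling rate. Their computed designs are much better than this. At $p=2048$ and $n=1024$ they obtain $0.041$, while $\mu_W\approx0.022$. Corollary 8 shows that no such constant gap is forced for large $p$. Our constants are far too large to improve their tables.

## 6. Discussion

We have shown that the Welch bound is asymptotically the least coherence of two-level designs when $(1+c)n\le p=o(n^2)$, and that for suitable orders it is attained by nested sets of Hadamard rows.

Three questions remain. First, Theorem 9 and (1) leave a gap between $p=o(n^2)$ and $p\approx n^2/2$ for general $n$. Second, we do not know whether the Walsh-Hadamard matrix itself reaches the square-root threshold. Third, it would be useful to have a practical version of Theorem 4.

Our results concern coherence, which certifies recovery only for sparsity of order $\sqrt n$. Larger sparsity requires other criteria, as in Kümmerle and Mixon (2026).

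## Appendix A. Proofs

We use two results from combinatorics.

*Spencer's theorem* (Spencer, 1985). For $v_1,\dots,v_t\in[-1,1]^N$ with $t\le N$, there are signs such that $\|\sum\pm v_i\|_\infty=O(\sqrt{t\log(2N/t)})$.

*Pippenger's theorem* (Alon and Spencer, 2016, Section 4.7). For every $k$ and $\delta>0$ there is $\gamma>0$ with the following property. A $k$-uniform $D$-regular hypergraph in which any two vertices lie in at most $\gamma D$ edges has a matching covering all but a fraction $\delta$ of its vertices.

### Proof of Lemma 2

Write $F=\mathbb F_Q$, let $\mathrm{tr}$ be its absolute trace, and put $\psi(x)=(-1)^{\mathrm{tr}\,x}$ and $F_0=\ker\mathrm{tr}$. As $F$ has odd degree, $F=F_0\oplus\mathbb F_2$.

In a symplectic basis, a quadratic form with nondegenerate polar form equals $q$ plus a linear function. Its character is then $\pm(-1)^{q(w+z)}$ for some $z$. Adding an affine function changes only $z$ and the sign.

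(a) Over the two rows $(x,0)$ and $(x,1)$, columns $(u,b)$ and $(u',b')$ have inner product
$$2\operatorname{Re}\big(i^{b-b'}i^{\mathrm{Tr}(xv)}\big),\qquad v=u-u'.\tag{2}$$
Summing over $x$ shows that $K_p$ is Hadamard.

Let $\tau:F\to\mathcal R$ be the Teichmüller lift. Each unit is uniquely $\tau(y)(1+2\tau(\xi))$ with $y\ne0$ and $\xi\in F$. Let the block indexed by $\xi$ contain both rows for each such unit. Let $E$ contain the rows with $x\in2\mathcal R$. On $E$, every column is up to sign a character of $F\times\mathbb F_2$, which gives (ii).

If $v=0$, then $b\ne b'$ and (2) vanishes. If $v\in2\mathcal R\setminus\{0\}$, the sum of $i^{\mathrm{Tr}(xv)}$ over the units of each block is $-1$. In both cases (i) holds with $\theta=0$.

Now let $v=\tau(t)(1+2\tau(\beta))$ be a unit. Put $\varphi(y)=i^{\mathrm{Tr}\,\tau(y)}$. The identity $\tau(y)+\tau(y')=\tau(y+y')+2\tau(\sqrt{yy'})$ gives
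$$\varphi(y+y')=\varphi(y)\varphi(y')\psi(yy').$$
After substituting $y/t$ for $y$, the sum of $i^{\mathrm{Tr}(xv)}$ over the units of block $\xi$ is therefore
$$\sum_{y\ne0}\varphi(y)\psi(y(\xi+\beta))=\Gamma\,\overline{\varphi(\xi+\beta)}-1,\qquad\Gamma=\sum_{y\in F}\varphi(y).$$

The form $\mathrm{tr}(yy')$ is alternating and nondegenerate on $F_0$. So we may identify $F_0$ with $V_l$ in such a way that $\varphi(w)=\pm(-1)^{q(w+z_0)}$ on $F_0$. Also $\varphi(w+1)=\varphi(w)\varphi(1)$ for $w\in F_0$, and $\varphi(1)=\pm i$. Hence $\Gamma=\pm2^l(1\pm i)$. Writing $\xi=w+c$ and using (2), we obtain (i) with $\theta=2^{l+1}=\sqrt h$.

(b) Index the rows by $(x_1,x_2,y_1,y_2,e)\in F^4\times\mathbb F_2$. Let $E$ be the subspace $y_1=0$. Products of columns are characters, so (ii) holds. Off $E$, put
$$\Lambda=\frac{x_1+x_2y_2}{y_1}+\sqrt{\frac{x_2}{y_1}}+y_2^2.$$
Assign the row to the block $(w,c)$, where $w=\Lambda\bmod\mathbb F_2$ and $c=e+\mathrm{tr}\,\Lambda$. Varying $x_1$ and $e$ shows that the blocks have equal size. The space $F/\mathbb F_2$ is dual to $F_0$.

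The sum of the character $\psi(u\cdot x+v\cdot y)(-1)^{de}$ over the block $(w,c)$ is
$$(-1)^{dc}4^{-l}\sum_{\xi\in F_0}\psi(\xi w)I(\xi+d),\qquad I(\xi)=\sum_{x,y:\ y_1\ne0}\psi(\xi\Lambda+u\cdot x+v\cdot y).$$
For $\xi\ne0$, summation over $x$ forces $u_1=\xi/y_1$ and $u_2=(\xi y_2+\xi^2)/y_1$. Thus $I(\xi)=0$ if $u_1=0$. Otherwise $y_1=\xi/u_1$ and $y_2=\xi+u_2/u_1$, so
$$I(\xi)=Q^2\psi(\xi^3+\lambda\xi+\lambda')$$
for constants $\lambda,\lambda'$.

The value $I(0)$ occurs only when $d=0$. Replacing it by the value of the applicable formula changes all block sums by one constant. This settles the case $u_1=0$.

The polar form of $\mathrm{tr}\,\xi^3$ has radical $F\cap\mathbb F_4=\mathbb F_2$, so it is nondegenerate on $F_0$. For $u_1\ne0$, the sum over $\xi$ is therefore $\pm2^lQ^2$ times a translate of a fixed nondegenerate quadratic character of $w$. This gives (i) with $\theta=2^{-l}Q^2=\sqrt h$. ∎

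### Proof of Lemma 3

Append a coordinate equal to $1$ to each vector and apply Spencer's theorem. This splits the vectors into two parts whose sums and sizes differ by $O(\sqrt{t\log(2N/t)})$. Move at most that many vectors to make the sizes $\lfloor t/2\rfloor$ and $\lceil t/2\rceil$. Each part then differs from its proportional share of the total by the same order.

Place one part before the other and recurse. The error of an initial segment is at most the sum of the splitting errors along one branch. That sum is
$$\sum_{i\ge0}O\Big(\sqrt{2^{-i}t\log(2^{i+1}N/t)}\Big)=O\Big(\sqrt{t\log(2N/t)}\Big).\qquad∎$$

### Proof of Theorem 4

Let $\mathcal H$ be the hyperplane of vectors in $\mathbb R^\Omega$ with coordinate sum zero. Put $X(\omega)=e_\omega-\pi\in\mathcal H$. Then $f(\omega)=\langle f,X(\omega)\rangle$ for every $f$ with mean zero.

The assignment $f_i\mapsto Y_i$ defines a linear isometry. Extend it to all functions with mean zero by sending an orthonormal basis of the orthogonal complement to new independent signs. The extension has the form $f\mapsto\langle f,Z\rangle$ for a finitely supported random vector $Z\in\mathcal H$. Multiply $Z$ by an independent sign. Now $Z$ is symmetric, has the same covariance as $X$, and satisfies $|\langle f_i,Z\rangle|\le\|Y_i\|_\infty$.

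Let $\mathcal K$ and $\mathcal C$ be the convex hulls of the supports of $X$ and $Z$. The set $\mathcal C$ is symmetric, and $\mathcal K$ is a simplex with $0$ in its interior relative to $\mathcal H$.

It suffices to find, for every small $\delta$, one labeling such that $U(X\circ\ell)$ is everywhere within $O(\delta^{1/4})$ of $\mathcal C$ and $X\circ\ell$ has average $O(\delta^{1/4})$. Constants in this proof may depend on $X$ and $Z$. We can increase $r$ afterwards by adding coordinates on which $\ell$ does not depend.

**Step 1. Matching Fourier coefficients.** For a large $N=2^s$, we construct a finite bipartite multigraph with equally many left and right vertices. Each edge $e$ has a weight $c_e\in\mathcal H$ and labels $a(e),b(e)\in\mathbb F_2^s\setminus\{0\}$. Each label $a$ occurs once at every left vertex, and each label $b$ occurs once at every right vertex. For all left vertices $i$, right vertices $j$ and $w\in\mathbb F_2^s$, the sums
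$$g_i(w)=\sum_{e\ni i}c_e(-1)^{a(e)\cdot w},\qquad h_j(w)=\sum_{e\ni j}c_e(-1)^{b(e)\cdot w}\tag{3}$$
will be within $\delta$ of the supports of $X$ and $Z$, respectively.

Take independent copies $X_w$ of $X$ and independent standard Gaussian vectors $G_w$ in $\mathcal H$. With $\eta=N^{-1/16}$, put
$$\xi_a=N^{-1/2}\sum_w(X_w+\eta G_w)(-1)^{a\cdot w}.$$
Define $\zeta_a$ in the same way from $Z$.

For $a\ne0$, the vector $\xi_a$ is a sum of $N/2$ independent copies of $(X-X')/\sqrt N$ and an independent term $\eta G$. Here $X'$ is an independent copy of $X$, and $G$ is standard Gaussian. The vectors $X-X'$ and $Z-Z'$ have the same moments through order three. For any Borel set $B$, the function $x\mapsto\mathbb P(x+\eta G\in B)$ has fourth derivatives $O(\eta^{-4})$. Replace the summands one at a time and use Taylor's formula. This shows that the laws of $\xi_a$ and $\zeta_a$ are at total variation distance $O(\eta^{-4}/N)=O(N^{-3/4})$.

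Condition each array on the event that all its entries, including the entry at $0$, and all its $G_w$ have norm at most $\log N$. By subgaussian tail bounds, this event has probability $1-O(1/N)$. Let $\nu_1$ and $\nu_2$ be the resulting laws of the entry at a uniformly random nonzero index. Their distance is still $O(N^{-3/4})$.

Put $t=\lceil N^{1/3}\rceil$ and $\beta=t/(N-1)$. Since $\beta$ exceeds that distance, there are probability measures $\nu_1',\nu_2'$ on the ball of radius $\log N$ with
$$(1-\beta)\nu_1+\beta\nu_1'=(1-\beta)\nu_2+\beta\nu_2'.$$
In each array, choose $t$ nonzero indices uniformly and independently of the values. Replace their entries by samples from $\nu_1'$ or $\nu_2'$, respectively. Delete the entry at $0$, and round all entries to a common grid of mesh $1/N$.

The inverse transform of the first array now differs from $X_w$ by
$$O(\eta\log N+tN^{-1/2}\log N)<\delta$$
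at every $w$. The same holds for the second array and $Z_w$.

We have two finitely supported distributions on arrays, and each value has the same expected number of occurrences under both. These equalities form a homogeneous integer linear system in the probabilities. It has a positive solution, and hence a positive integer solution.

Use this solution as multiplicities for the left and right vertices. Their numbers are equal, since each array has $N-1$ entries. Match equal entries to form the edges, and let $c_e$ be $N^{-1/2}$ times the common entry. This gives (3).

**Step 2. Realization by the Walsh transform.** For large $k$, we construct $g:\mathbb F_2^k\times\mathbb F_2^k\to\mathcal H$ with the following properties:

- $g$ has average zero and is everywhere within $\delta$ of $\mathcal K$;
- outside a fraction $2\delta$ of its domain, $g$ is within $\delta$ of a vertex of $\mathcal K$;
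- its unitary Walsh transform $\hat g$ is everywhere within $2\delta$ of $\mathcal C$.

Let $\mathcal E$ be the edge set from Step 1, and let $L$ be large. Form a new graph with vertices $(i,\mathbf n)$ and $(j,\mathbf n)$, where $\mathbf n\in\{0,\dots,L\}^{\mathcal E}$. For each edge $e=ij$, join $(i,\mathbf n)$ to $(j,\mathbf n+\mathbf 1_e)$ whenever both exist. Give this edge the weight $\vartheta(\mathbf n)c_e$, where
$$\vartheta(\mathbf n)=\min\Big\{1,\ L^{-1/2}\big(\min_e\min(n_e,L-n_e)-1\big)_+\Big\}.$$
Any vertex on an edge of nonzero weight has all $N-1$ possible neighbors. The function $\vartheta$ changes by at most $L^{-1/2}$ in one step. For large $L$, it equals $1$ outside a fraction $\delta$ of the box.

Give every vertex of the original graph its own $s$ indeterminates over $\mathbb F_2$. For $e=ij$, let $\lambda_e$ be the linear form with coefficient vector $a(e)$ in the indeterminates of $i$. Let $\mu_e$ be the form with coefficient vector $b(e)$ in those of $j$. Give every connected component $C$ of the new graph one further indeterminate $T_C$. For vertices in $C$, define the polynomials
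$$u(j,\mathbf n)=T_C\prod_e\lambda_e^{n_e},\qquad y(i,\mathbf n)=T_C\prod_e\mu_e^{L-n_e}.$$

Both maps are injective. Indeed, unique factorization recovers $C$ and $\mathbf n$. At a vertex $(v,\mathbf n)$, consider the integer vector
$$\sum_{e=ij}n_e(\mathbf 1_j-\mathbf 1_i)-\mathbf 1_v.$$
It is constant along edges, so $C$ and $\mathbf n$ determine $v$.

At a left vertex, the values of $u$ on its neighbors are a fixed polynomial times $\lambda_e$. They are therefore linear in $a(e)$. Likewise, the values of $y$ on the neighbors of a right vertex are linear in $b(e)$.

All these polynomials are nonzero elements of a finite-dimensional space $P$. A pair of injective linear maps $P\to\mathbb F_2^k$, one for $u$ and one for $y$, places a copy of the graph in two disjoint copies of $\mathbb F_2^k\setminus\{0\}$. Consider the hypergraph of all vertex sets obtained in this way.

The group $GL_k(\mathbb F_2)$ is doubly transitive on nonzero vectors, and the two sides of the graph have equal size. So the hypergraph is regular, and the ratio of its codegrees to its degree tends to zero as $k\to\infty$. Pippenger's theorem gives disjoint copies that cover all but a fraction $\delta$ of the vectors $y\in\mathbb F_2^k$.

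Let $\Phi(u,y)$ be the weight of the edge joining $u$ and $y$ in these copies, or zero if there is none. Put
$$g(x,y)=\sum_u\Phi(u,y)(-1)^{u\cdot x},\qquad\text{so that}\qquad\hat g(u,v)=\sum_y\Phi(u,y)(-1)^{v\cdot y}.$$
Suppose that $y$ represents $(i,\mathbf n)$. By the linearity noted above, $g(x,y)=\vartheta(\mathbf n)g_i(w)$ for some $w$. For uncovered $y$, we have $g(x,y)=0$.

Similarly, $\hat g(u,v)$ is either zero or within $L^{-1/2}\sum_e\|c_e\|$ of some $\vartheta(\mathbf n)h_j(w)$. Finally, $\Phi(0,y)=0$ for all $y$, so $g$ has average zero. The three properties follow when $L$ is large.

**Step 3. From the Walsh transform to $U$.** Identify the domain of $g$ with the field $F$ of order $4^k$, and write $\psi(x)=(-1)^{\mathrm{tr}\,x}$. After relabeling the frequencies,
$$g(t)=|F|^{-1/2}\sum_{a\ne0}\hat g(a)\psi(at).$$
Choose $\gamma\in F$ with trace $1$. Choose a nondegenerate quadratic form $\beta:F\to\mathbb F_2$, which exists because $F$ has even degree.

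Let $\mathcal Y=F^F\times F$, with points $\mathbf y=((y_b)_{b\in F},w)$. Identify $\mathcal Y\times\mathcal Y$ with $V_r$ so that $q(\mathbf x,\mathbf y)=\mathrm{tr}(\mathbf x\cdot\mathbf y)$. Using the convention $1/0=0$, define
$$d(\mathbf y)=\Big(\Big(1+\frac{y_b}{b+w}\Big)_{b\in F},\,1\Big),\qquad\theta(\mathbf y)=\sum_{b\in F}\frac{\gamma\beta(y_b)}{b+w},$$
and
$$G(\mathbf x,\mathbf y)=g\big(\mathbf x\cdot d(\mathbf y)+\theta(\mathbf y)\big).$$
Since $d(\mathbf y)\ne0$, the function $G$ has the same distribution of values as $g$. Summation over $\mathbf x$ gives
$$UG(\mathbf x',\mathbf y')=|F|^{-1/2}\sum_{\substack{a\ne0,\ \mathbf y\\ \mathbf y+ad(\mathbf y)=\mathbf y'}}\hat g(a)\,\psi\big(a\theta(\mathbf y)+\mathbf x'\cdot(\mathbf y+\mathbf y')\big).$$

Write $\mathbf y'=((y_b'),w')$ and solve the constraint. Its last coordinate says that $w'=w+a$. Its coordinate $b=w'$ then says that $y'_{w'}=a$, and leaves $y_{w'}$ free. Every other $y_b$ is uniquely determined, because its coefficient $1+a/(b+w)$ is nonzero.

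Thus the sum is empty if $y'_{w'}=0$. Otherwise $a=y'_{w'}$ is fixed, and
$$UG(\mathbf x',\mathbf y')=\pm|F|^{-1/2}\hat g(a)\sum_{t\in F}(-1)^{\beta(t)}\psi(x'_{w'}t)=\pm\hat g(a).$$
Since $\mathcal C$ is symmetric, $UG$ is everywhere within $2\delta$ of $\mathcal C$.

**Step 4. Rounding.** We round one binary digit at a time, as in Lovász et al. (1986). Put $N=4^r$, which we may assume is large in terms of $\delta$.

Multiplying $G$ by a factor $1-O(\delta)$ gives a function $G'$ with values in $\mathcal K$. Then $P(w)=\pi+G'(w)$ is a probability vector for each $w\in V_r$. Fix a largest coordinate $\omega(w)$ of $P(w)$. By Step 2,
$$\mathcal M=\sum_w\big(1-P(w)_{\omega(w)}\big)=O(\delta N).$$
An arbitrarily small perturbation makes all entries of $P$ dyadic rationals.

Suppose that all entries are multiples of $2^{-j}$, where $j\ge1$. At each $w$, the number of odd multiples is even, so we can pair them. For each pair $(\omega,\omega')$, add $\pm2^{-j}(e_\omega-e_{\omega'})$ to $P(w)$. Any choice of signs gives probability vectors whose entries are multiples of $2^{-j+1}$.

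Let $t_j$ be the number of pairs. Choose the signs by Spencer's theorem, applied to the changes in the $N|\Omega|$ coordinates of $2^rUP$ and in $\mathcal M$. Each of these quantities changes by
$$O\big(2^{-j}(t_jN)^{1/4}\big).$$

As $t_j=O(N)$, the total change in $\mathcal M$ is $O(\sqrt N)$. So $\mathcal M=O(\delta N)$ throughout. Every $w$ with an odd entry contributes at least $2^{-j}$ to $\mathcal M$, whence $t_j=O(2^j\delta N)$. The total change in $UP$ is therefore
$$O\Big(\sum_j2^{-j}(2^j\delta)^{1/4}\Big)=O(\delta^{1/4}).$$

At the end, $P(w)=e_{\ell(w)}$ for a labeling $\ell$, and $\|U(X\circ\ell-G')\|_\infty=O(\delta^{1/4})$. Since $U$ preserves averages and $G'$ has average zero, $X\circ\ell$ has average $O(\delta^{1/4})$. ∎

### Proof of Lemma 5

We have
$$R(\alpha)^2=a^2(1-\alpha)^2+(2ab+\sigma^2)\alpha(1-\alpha)+b^2\alpha^2,$$
and $2ab+\sigma^2\ge2|ab|$. This polynomial has nonnegative discriminant, so $R$ is concave on $[0,1]$.

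Start a Markov chain at $Z_0=a$, and put $\lambda_j=(\alpha_{j+1}-\alpha_j)/(1-\alpha_j)$. Let $Z_{j+1}$ take the values $\pm R(\alpha_{j+1})$, with conditional mean $(1-\lambda_j)Z_j+\lambda_jb$. This is possible because concavity gives
$$(1-\lambda_j)R(\alpha_j)+\lambda_j|b|\le R(\alpha_{j+1}).$$

The process $B_j=Z_j-m(\alpha_j)$ satisfies $\mathbb E(B_{j+1}\mid B_0,\dots,B_j)=(1-\lambda_j)B_j$. Hence it has mean zero and variance $R(\alpha_j)^2-m(\alpha_j)^2=\sigma^2\alpha_j(1-\alpha_j)$. Iterating the conditional expectation gives the covariance. ∎

### Proof of Theorem 6

It suffices to obtain the factor $1+O(\varepsilon)$, with an absolute implied constant, for small $\varepsilon$. Put
$$\rho=\varepsilon^2,\qquad M=4^K,\qquad J=M^3,\qquad\alpha_j=j/J.$$
In this proof, $o(1)$ refers to $K\to\infty$ with $\varepsilon$ fixed. We eventually fix a large $K$.

**Step 1. Two families of functions.** Let $\Omega$ carry independent random variables $\iota$, $(\tau_c)_{c\in V_K}$, $\sigma_0$ and $\sigma_1$. The variable $\iota$ is Bernoulli with mean $\rho$. The others are uniform on $\{1,\dots,J\}$.

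Let $\chi$ range over the $M$ orthogonal functions $c\mapsto(-1)^{q(c+z')+q(z')}$ on $V_K$. They satisfy
$$\chi(0)=1,\qquad m_\chi:=\sum_c\chi(c)=\pm\sqrt M,\qquad\sum_\chi\chi(c)=M1_{c=0}.$$
For $0\le j\le J$ and $\eta=\pm1$, define
$$f_{j,\chi}=\iota\Big(1+\sum_{c\ne0}\chi(c)1_{\tau_c\le j}\Big),\qquad g_{j,\eta}=\iota+(1-\iota)\big(1_{\sigma_0\le j}+\eta1_{\sigma_1\le j}\big).$$
Also put
$$b_{j,\chi}=\iota\sum_c\chi(c)(1_{\tau_c\le j}-\alpha_j),\qquad d_{j,\eta}=(1-\iota)\sum_{c=0}^1\eta^c(1_{\sigma_c\le j}-\alpha_j).$$
Then
$$\begin{aligned}
f_{j,\chi}-\mathbb Ef_{j,\chi}&=(\iota-\rho)(1-\alpha_j+\alpha_jm_\chi)+b_{j,\chi}-M^{-1}\sum_{\chi'}b_{j,\chi'},\\
g_{j,\eta}-\mathbb Eg_{j,\eta}&=(\iota-\rho)(1-\alpha_j-\eta\alpha_j)+d_{j,\eta}.
\end{aligned}\tag{4}$$
The processes $b_{\cdot,\chi}$ and $d_{\cdot,\eta}$ are mutually orthogonal, and they are orthogonal to $\iota-\rho$. They have the covariance in Lemma 5, with $\sigma^2=\rho M$ and $\sigma^2=2(1-\rho)$, respectively.

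**Step 2. Bounded variables with the same second moments.** Put $\theta=\sqrt{\rho(1-\rho)}$. In (4), replace $\iota-\rho$ by the constant $\theta$. Replace the processes by independent processes from Lemma 5, with endpoints $(\theta,\theta m_\chi)$ for $b_{\cdot,\chi}$ and $(\theta,-\eta\theta)$ for $d_{\cdot,\eta}$. The hypothesis $\sigma^2\ge4|ab|$ holds when $M\ge16$ and $\rho\le1/2$.

The resulting vector $Y$ has the same second moments as the functions in (4). Define
$$N_j=\rho(1+(M-1)\alpha_j),\qquad a_j=\rho/2+(1-\rho)\alpha_j,\qquad N_j'=2a_j(1-a_j).$$
Both $N_j$ and $N_j'$ are at least $\rho/2$. The squared radii in Lemma 5 for the two families are at most
$$\rho\big((1-\alpha_j)^2+2\sqrt M\alpha_j+M\alpha_j\big)\le(1+o(1))N_j$$
and
$$\rho(1-\rho)+2(1-\rho)\alpha_j(1-\alpha_j)\le N_j'/(1-\rho).$$

It remains to control the average over $\chi'$ in (4). Its replacement is an average of $M$ independent centered variables, each confined to an interval of length $3\sqrt{N_j}$. Let $\mathcal B$ be the event that this average exceeds $\varepsilon\sqrt{N_j}$ in absolute value for some $j$. Hoeffding's inequality gives
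$$\mathbb P(\mathcal B)=O(M^3e^{-\varepsilon^2M/5}).$$

Put $\Sigma=\mathbb E(YY^\top1_{\mathcal B})$. Replace $Y$ by $Y1_{\mathcal B^c}+\Sigma^{1/2}s$, where $s$ is a vector of new independent signs. This preserves all second moments. The vector $Y$ has $O(M^4)$ coordinates, each of size $O(\sqrt M)$. By Cauchy-Schwarz, every coordinate of $\Sigma^{1/2}s$ is $O(\sqrt{M^5\,\mathbb P(\mathcal B)})=o(1)$. The new coordinates are thus bounded by $(1+O(\varepsilon))\sqrt{N_j}$ and $(1+O(\varepsilon))\sqrt{N_j'}$, respectively.

Apply Theorem 4 with $\delta$ so small that every event in $\Omega$ has frequency within $M^{-4}$ of its probability. Take $r$ with $2^r\ge\varepsilon^{-2}$. We have
$$|\mathbb Ef_{j,\chi}|\le\rho(1+\alpha_j\sqrt M)\le2\varepsilon\sqrt{N_j},\qquad|\mathbb Eg_{j,\eta}-(1+\eta)a_j|\le\rho.$$
Since $U$ fixes constants, it follows that
$$\begin{aligned}
\|U(f_{j,\chi}\circ\ell)\|_\infty&\le(1+O(\varepsilon))\sqrt{N_j},\\
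\|U(g_{j,\eta}\circ\ell)-(1+\eta)a_j\|_\infty&\le(1+O(\varepsilon))\sqrt{N_j'}.
\end{aligned}\tag{5}$$

**Step 3. Two finite orderings.** Regard the variables on $\Omega$ as functions on $V_r$ through $\ell$. Put $S=\{w:\iota(w)=1\}$, and define
$$\begin{aligned}
D_j&=(S\times\{0\})\cup\{(w,c):w\in S,\ c\ne0,\ \tau_c(w)\le j\}\subseteq V_r\times V_K,\\
D_j'&=(S\times\{0\})\cup\{(w,c):w\notin S,\ \sigma_c(w)\le j\}\subseteq V_r\times\mathbb F_2.
\end{aligned}$$
The first chain runs from $S\times\{0\}$ to $S\times V_K$. The second runs from $S\times\{0\}$ to the complement of $S\times\{1\}$. Their sizes are
$$|D_j|=4^r(N_j+O(M^{-3})),\qquad|D_j'|=2\cdot4^r(a_j+O(M^{-3})).$$
Hence (5) gives
$$\Big|\sum_{(w,c)\in D}(-1)^{q(w+z)+q(c+z')}\Big|\le(1+O(\varepsilon))\sqrt{|D|}\tag{6}$$
for $D=D_j$ and all $z,z'$. It also gives
$$\Delta(D')\le(1+O(\varepsilon))\sqrt{|D'|\big(1-|D'|/(2\cdot4^r)\big)}\tag{7}$$
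for $D'=D_j'$, where $\Delta$ is computed in $V_r\times\mathbb F_2$.

Each difference of consecutive sets has $O(4^rM^{-2})$ points, and there are at most $4^rM$ sums to control. Order each difference by Lemma 3. Every intermediate sum is then within $O(2^rM^{-1/4})=o(2^r)$ of the linear interpolation between its endpoint values.

The right sides of (6) and (7) are concave in the size of the set, and are at least a constant multiple of $\varepsilon2^r$ along the chains. So, for large $K$, both inequalities hold for every intermediate set.

**Step 4. All scales.** We may assume that $l\ge r$, since bounded $l$ is covered by $C$. Write $V_l=V_r\times V_{l-r}$, and let $l_0$ be the remainder of $l-r$ modulo $K$. We embed smaller products in $W$ by setting unused coordinates to zero.

A lexicographic initial segment of $V_k$ is a union of at most three cosets of each $V_i$ with $i<k$, unless it is all of $V_k$. The sum of $(-1)^{q(w+z)}$ over a coset of $V_i$ is $\pm2^i$. Thus the sum over any initial segment has absolute value at most $3\cdot2^k$.

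*First phase.* List $S\times V_{l_0}$ in any order. Its size is bounded in terms of $\varepsilon$, so these segments are covered by $C$.

For $k=l_0,l_0+K,\dots,l-r-K$, extend $S\times V_k$ to $S\times V_k\times V_K$ as follows. Take the new points of $S\times V_K$ in the first order of Step 3. For each point, list its copy of $V_k$ lexicographically.

An initial segment $T$ then consists of a product $D\times V_k$ and part of one more copy of $V_k$. By (6), its uncentered sum is at most
$$(1+O(\varepsilon))2^k\sqrt{|D|}+3\cdot2^k\le(1+O(\varepsilon))\sqrt{|T|}.$$
In this phase $|T|/Q\le\rho$. The centering term in $\Delta(T)$ is therefore at most $2^{l+1}|T|/Q=O(\varepsilon)\sqrt{|T|}$. The required bound follows. The phase ends at $S\times V_{l-r}\times\{0\}$.

*Second phase.* Follow the second order of Step 3, replacing each point by a lexicographically ordered copy of $V_{l-r}$. We have $\Delta(D'\times V_{l-r})=2^{l-r}\Delta(D')$. A partial copy changes $\Delta$ by at most $4\cdot2^{l-r}=O(\varepsilon^22^l)$, while the target bound has order at least $\varepsilon2^l$. So (7) gives the required bound. The phase ends at the complement of $S\times V_{l-r}\times\{1\}$.

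*Third phase.* List the remaining points in the reverse order of the first phase, with the last coordinate changed to $1$. Both $\Delta$ and the target bound are invariant under this change and under complementation. ∎

### Proof of Theorem 7

Fix two distinct columns, and first let $n=jh$. Let $T$ consist of the first $j$ elements of $W$. By Definition 1(ii) and Lemma 3, the inner product over the first $jh/Q$ rows of $E$ is within $O(\sqrt h)$ of $j/Q$ times the inner product over $E$.

The inner product over all $p$ rows is zero. Subtract $j/Q$ times this inner product from the inner product over the first $n$ rows. The terms $\kappa$ in Definition 1(i) cancel. By Theorem 6, what remains has absolute value at most
$$\sqrt h\,\Delta(T)+O(\sqrt h)\le(1+\varepsilon)\sqrt{n(1-n/p)}+C\sqrt h.$$

Inside a group, apply Lemma 3 with $t=h$ and $N=p^2$. The inner product stays within $O(\sqrt{h\log p})$ of the linear interpolation between its values at the ends of the group. The function $\sqrt{n(1-n/p)}$ is concave, which gives the bound for every $n$. ∎

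### Proof of Corollary 8

We have $n\mu_W\ge\sqrt{n(p-n)/p}\ge\sqrt{\min(n,p-n)/2}$. Apply Lemma 2 and Theorem 7, letting $\varepsilon$ tend to zero so slowly that $C(\varepsilon)^2/\omega(p)\to0$. ∎

### Proof of Theorem 9

By passing to subsequences, we may assume that $p/n$ tends to infinity or to a finite $\gamma>1$. Fix a small $\varepsilon>0$. Choose $p'=2^{4l+3}$ with $p\le p'<16p$.

*Case 1: $p/n\to\infty$.* Let $n_1$ be the largest multiple of $\sqrt{2p'}$ not exceeding $n$. Take the first $n_1$ ordered rows and any $p$ columns of $K_{p'}$. By Theorem 7, their inner products are at most $(1+\varepsilon)\sqrt n+O_\varepsilon(p^{1/4})$ in absolute value.

We add the remaining $n-n_1=O(\sqrt p)$ rows according to the binary expansion of that number. For a term $2^j\ge p^{1/4}$, index the rows by $x\in\mathbb F_{2^j}$. Use as columns $p$ of the functions
$$(-1)^{\mathrm{tr}(a_1x+a_3x^3+a_5x^5+a_7x^7)},$$
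with distinct coefficient vectors. The Weil-Carlitz-Uchiyama bound says that such a character sum for a polynomial of odd degree $d$ is at most $(d-1)2^{j/2}$ in absolute value (MacWilliams and Sloane, 1977). So these inner products are at most $6\cdot2^{j/2}$.

The smaller terms account for fewer than $2p^{1/4}$ rows, which we fill arbitrarily. All added rows together contribute $O(p^{1/4})=o(\sqrt n)$. The coherence is thus at most $(1+\varepsilon+o(1))/\sqrt n$, while $\mu_W\sim1/\sqrt n$.

*Case 2: $p/n\to\gamma$.* Corollary 8 provides a fixed $n_0\times p_0$ sign matrix with columns $a_j$ such that
$$\frac1\gamma-2\varepsilon<\frac{n_0}{p_0}<\frac1\gamma-\varepsilon,\qquad|a_i^\top a_j|\le(1+\varepsilon)\sqrt{n_0(1-n_0/p_0)}\quad(i\ne j).$$

By Paley's construction and the prime number theorem in progressions, there is a Hadamard matrix of an order $s$ with $p\le p_0s^2=(1+o(1))p$. The number of mutually orthogonal Latin squares of order $s$ tends to infinity (Chowla et al., 1960). So for large $s$ there are $p_0+1$ partitions of $s^2$ points into lines of size $s$, such that lines from different partitions meet exactly once.

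Following Wocjan and Beth (2005), place the normalized Hadamard rows on each line. This gives $p_0+1$ orthonormal bases, with inner products $\pm1/s$ between different bases. Express the other bases in the coordinates of the first and multiply by $s$. We obtain $p_0$ Hadamard matrices of order $s^2$, with columns $v_{j,b}$ satisfying $|v_{i,b}^\top v_{j,b'}|=s$ for $i\ne j$.

Take any $p$ of the sign vectors $a_j\otimes v_{j,b}$. For large $n$, their length $n_0s^2$ lies between $n-3\varepsilon p$ and $n$. Their inner products are at most $(1+O_\gamma(\varepsilon))\sqrt{n(1-n/p)}$ in absolute value.

Supply the missing rows from the beginning of the ordering of $K_{p'}$, restricted to $p$ columns. By Theorem 7, these rows contribute $O(\sqrt{\varepsilon p})+o(\sqrt p)$. The coherence is therefore at most $(1+O_\gamma(\sqrt\varepsilon)+o(1))\mu_W$.

In both cases, letting $\varepsilon\to0$ completes the proof. ∎

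## References

N. Alon and J. H. Spencer. *The Probabilistic Method*. Wiley, fourth edition, 2016.

K. H. V. Booth and D. R. Cox. Some systematic supersaturated designs. *Technometrics*, 4:489–495, 1962.

D. Bryant and P. Ó Catháin. An asymptotic existence result on compressed sensing matrices. *Linear Algebra and its Applications*, 475, 2015. arXiv:1403.2807.

A. R. Calderbank, P. J. Cameron, W. M. Kantor, and J. J. Seidel. $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. *Proceedings of the London Mathematical Society*, 75:436–480, 1997.

S. Chowla, P. Erdős, and E. G. Straus. On the maximal number of pairwise orthogonal Latin squares of a given order. *Canadian Journal of Mathematics*, 12:204–208, 1960.

M. Émery. On the Azéma martingales. In *Séminaire de Probabilités XXIII*, pages 66–87. Springer, 1989.

M. Fickus, D. G. Mixon, and J. C. Tremain. Steiner equiangular tight frames. *Linear Algebra and its Applications*, 436:1014–1027, 2012.

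A. R. Hammons, P. V. Kumar, A. R. Calderbank, N. J. A. Sloane, and P. Solé. The $\mathbb Z_4$-linearity of Kerdock, Preparata, Goethals, and related codes. *IEEE Transactions on Information Theory*, 40:301–319, 1994.

B. Jones and D. Majumdar. Optimal supersaturated designs. *Journal of the American Statistical Association*, 109:1592–1600, 2014.

C. Kümmerle and D. G. Mixon. Explicit restricted isometries with $k=m^{2/3-o(1)}$. arXiv:2611.14475, 2026.

V. I. Levenshtein. Bounds on the maximal cardinality of a code with bounded modulus of the inner product. *Soviet Mathematics Doklady*, 25:526–531, 1982.

A. Levy, H. Ramadas, and T. Rothvoss. Deterministic discrepancy minimization via the multiplicative weight update method. In *Integer Programming and Combinatorial Optimization*, pages 380–391, 2017.

L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7:151–160, 1986.

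F. J. MacWilliams and N. J. A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.

R. L. McFarland. A family of difference sets in non-cyclic groups. *Journal of Combinatorial Theory, Series A*, 15:1–10, 1973.

OpenAI. Ultraflat real Littlewood polynomials. Preprint, github.com/openai/math, 2026.

Y. Qi, X. He, T.-H. Hung, and P. Chien. A statistical experimental design method for constructing deterministic sensing matrices for compressed sensing. *Journal of Machine Learning Research*, 25:1–28, 2024.

K.-U. Schmidt. Asymptotically optimal Boolean functions. *Journal of Combinatorial Theory, Series A*, 164:50–59, 2019.

J. Spencer. Six standard deviations suffice. *Transactions of the American Mathematical Society*, 289:679–706, 1985.

M. Thill and B. Hassibi. Low-coherence frames from group Fourier matrices. arXiv:1509.05739, 2015.

R. J. Turyn. Complex Hadamard matrices. In *Combinatorial Structures and Their Applications*, pages 435–437. Gordon and Breach, 1970.

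L. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory*, 20:397–399, 1974.

P. Wocjan and T. Beth. New construction of mutually unbiased bases in square dimensions. *Quantum Information and Computation*, 5:93–101, 2005.

H. Xu and A. Wong. Two-level nonregular designs from quaternary linear codes. *Statistica Sinica*, 17:1191–1213, 2007.

K. Yamamoto and M. Yamada. Hadamard difference sets over an extension of $\mathbb Z/4\mathbb Z$. *Utilitas Mathematica*, 34:169–178, 1988.
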